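# Robust Online Learning to Rank with Stochastic Click Models: The Optimal Price of Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online rankers for general stochastic click models can be captured by poisoning a logarithmic number of rounds. Wang et al. (2023) asked whether some ranker resists such attacks. We construct one. It ranks $K$ of $L$ items over $T$ rounds in any click model satisfying the assumptions of TopRank, and it withstands both click poisoning and list poisoning. The attacker may corrupt $C$ rounds chosen before seeing the current list, and $B$ further rounds chosen after seeing the list and the clicks. Given only $B$, the ranker has regret
$$O(KC)+\tilde O\big(KLB+KL/\Delta\big),$$
where $\Delta$ is the smallest attractiveness gap among the best $K+1$ items. The bound does not depend on examination probabilities, and its last term matches the usual attack-free bound of TopRank up to logarithms. We also prove that $KC$ is optimal up to an absolute constant, that the optimal coefficient of $B$ over long horizons is $\Theta(KL)$, and that a bound on $B$ must be known.

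## 1 Introduction

In online learning to rank (OLTR), a system repeatedly shows an ordered list of $K$ out of $L$ items and improves the list from the clicks it receives. The link between lists and clicks is called the click model.

Many rankers are tied to one click model, such as the cascade model (Kveton et al., 2015) or the position-based model (Lagrée et al., 2016). The true model is rarely known. BatchRank (Zoghi et al., 2017) and TopRank (Lattimore et al., 2018) were therefore designed for a large class of models at once, and TopRank has regret $O(KL\log T/\Delta)$ throughout this class.

Wang et al. (2023) showed that both rankers are fragile. An attacker who controls the first $O(L\log T)$ rounds can keep any item on top forever. They left open the design of a ranker with sublinear regret in general click models under their two threat models. The defenses proposed since then assume the cascade model (Xie et al., 2025; Ghaffari et al., 2025). There, the feedback reveals which items were examined, so attractiveness can be estimated directly. A general click model only guarantees order information. Moreover, two items that look almost identical in one list may perform very differently in another, so a cheap lie can cause an expensive mistake.

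This paper resolves the open problem and determines the price of an attacked round. The price depends on when the attacker decides to act.

- A *committed* attack is decided before the current list is drawn. Fake users and infected browsers are of this kind. Each such round costs $\Theta(K)$ regret, and the ranker needs no information about the budget.
- A *reactive* attack is decided after the list and the clicks are seen. Over long horizons each such round costs $\Theta(KL)$ regret, and the ranker must be given a budget.

Our main result, Theorem 2, is a single ranker that handles both kinds at once. It has a polylogarithmic gap-dependent guarantee and a $\sqrt T$ gap-free guarantee. Its coefficient of $C$ involves no factor of $L$, no gap and no logarithm.

## 2 Preliminaries

### 2.1 Online learning to rank

The items are $[L]=\{1,\dots,L\}$, with $1\le K<L$. A list $\mathcal R=(\mathcal R(1),\dots,\mathcal R(K))$ consists of $K$ distinct items. The items have unknown attractiveness $1\ge\alpha_1\ge\dots\ge\alpha_L\ge0$, with $\alpha_K>0$. This labelling is used only in the analysis.

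In each round $t\le T$, where $T\ge2$ is known, the ranker chooses a list $\mathcal R_t$. An honest user shown $\mathcal R$ clicks position $k$ with unknown probability $v(\mathcal R,k)$. Clicks within a round may be arbitrarily dependent.

Let $\mathcal R^*=(1,\dots,K)$ and $v_k^*=v(\mathcal R^*,k)$.

**Definition 1 (Cumulative regret).**
$$R(T)=\mathbb E\sum_{t=1}^T\sum_{k=1}^K\big(v_k^*-v(\mathcal R_t,k)\big).$$

The *predecessor* of an item $j\ge2$ is $j^-=\min\{j-1,K\}$. Define
$$\delta_j=1-\frac{\alpha_j}{\alpha_{j^-}},\qquad H=\sum_{j=2}^L\frac1{\delta_j},\qquad \Delta=\min_{k\le K}(\alpha_k-\alpha_{k+1}).$$
We allow $H=\infty$. Since $\delta_j\ge\Delta$ and $K\Delta\le1$, we have $H+KL\le 2L/\Delta$.

### 2.2 Stochastic click models

Let $\mathcal R^{ij}$ be the list obtained from $\mathcal R$ by exchanging the names of items $i$ and $j$.

**Assumption 1 (Lattimore et al., 2018).** For every list $\mathcal R$ and position $k$:

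- **(A1)** $\sum_{l\le K} v(\mathcal R,l)\le\sum_{l\le K} v_l^*$.
- **(A2)** If $\mathcal R(k)=i\le K$ and $j>i$, then $v(\mathcal R^{ij},k)\le(\alpha_j/\alpha_i)\,v(\mathcal R,k)$.
- **(A3)** If $\mathcal R(k)=k$, then $v(\mathcal R,k)\ge v_k^*$.

This class contains the cascade model and the factored models of Zoghi et al. (2017). It also contains the position-based model $v(\mathcal R,k)=\chi_k\alpha_{\mathcal R(k)}$ with $\chi_1\ge\dots\ge\chi_K$. Together, (A2) and (A3) give
$$\mathcal R(k)\le k\quad\Longrightarrow\quad v(\mathcal R,k)\ge v_k^*.\tag{1}$$

### 2.3 Threat models

The attacker knows $v$, the algorithm and the whole past, including the ranker's past random choices. Round $t$ has three steps.

1. **Committed attack.** For every list, the attacker fixes a distribution on $\{0,1\}^K$, with marginals $\tilde v_t(\mathcal R,k)$. The cost is $c_t=\max_{\mathcal R,k}|\tilde v_t(\mathcal R,k)-v(\mathcal R,k)|\le1$.
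2. The ranker draws $\mathcal R_t$. The *raw clicks* $\mathcal C_t$ are drawn from the distribution fixed for $\mathcal R_t$.
3. **Reactive attack.** Having seen $\mathcal R_t$ and $\mathcal C_t$, the attacker chooses the *observed clicks* $\tilde{\mathcal C}_t\in\{0,1\}^K$. These may differ from $\mathcal C_t$ in at most $B$ rounds.

The ranker knows the integer $B$. It knows nothing about $C=\sum_tc_t$, which may be random.

**Click poisoning and list poisoning.** In Wang et al. (2023), the attacker either flips clicks or replaces items before the user sees the list. Either way, the ranker receives some vector in place of the honest response to $\mathcal R_t$. (Clicks reported on items outside $\mathcal R_t$ are ignored.) An attack that flips or replaces $n$ entries touches at most $n$ rounds. It is therefore covered with $B=n$, or with $C\le n$ and $B=0$ if its at most $n$ rounds are selected before the lists are seen. Their attack-then-quit strategy is committed, and their generalized list poisoning attack is reactive.

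**Conventions.** Put $\lambda=c_0\ln(LT)$, where $c_0$ is a sufficiently large absolute constant. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $c_0$. The symbol $\tilde O$ also hides powers of $\lambda$.

## 3 Shuffle-and-split strategy

We start with a sorting routine. It handles reactive attacks by itself and is a component of the main ranker.

The routine keeps an ordered partition of the items not yet discarded into *blocks*. The blocks fill positions $1,\dots,K$ in order, and each block *owns* the positions it fills. Every block owns at least one position, and only the last can have more items than positions.

An item that is alone in its block is *settled*, and so is its position. Items and positions of larger blocks are *open*. In round $t$, let $U_t$ be the set of open positions and $n_{t,k}$ the size of the block that owns $k$. The *shuffle* $\sigma_t$ is the distribution obtained by permuting each block uniformly and independently and showing the first $K$ items.

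Each item has a counter $N_j$, a margin $b_j$ and a width
$$w_j=2\sqrt{\lambda(N_j+\lambda)}+b_j .$$
Item $i$ *beats* item $j$ if they share a block and $N_i-w_i>N_j+w_j$.

> **Algorithm 1: Shuffle-and-Split (`SAS`)**
>
> Start with the single block $[L]$ and all $N_j=0$. After each round:
>
> 1. If the list was drawn from this routine's shuffle, add the observed click on each displayed open item $j$ to $N_j$.
> 2. While one of the following rules applies to a block $P$ that owns $m$ positions, apply it.
>    - **Discard** an item of $P$ that is beaten by at least $m$ items.
>    - **Split** $P$ into $X$ followed by $P\setminus X$, if $0<|X|<m$ and every item of $X$ beats every item of $P\setminus X$.

**Theorem 1 (Reactive attacks).** Let Assumption 1 hold and $C=0$. The ranker that runs `SAS` with $b_j=2B$ and always plays the shuffle has
$$R(T)\lesssim KLB+\lambda K(H+KL).$$

Theorem 3 will show that the coefficient $KL$ is optimal. Against committed attacks, however, `SAS` has two defects. It needs the budget in advance, and it loses too many clicks by shuffling while it waits for a safe split. The next section removes both defects.

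## 4 Audit-and-double strategy

### 4.1 A single layer

A *layer* has parameters $(p,W)$. It supplies the list with probability $p$ in each round, and it is designed for committed cost at most $W/K$. Set
$$\gamma=\frac1{K\lambda^3},\qquad q=(1-\gamma)p,\qquad \eta=\frac{K\lambda}{W},\qquad \kappa=\frac{6\eta}{q},\qquad \Theta=\frac{pW}{K\lambda^2}.$$
When selected, the layer draws the list from $\mu_t=\gamma\sigma_t+(1-\gamma)\nu_t$. Here $\sigma_t$ comes from a sorter and $\nu_t$ from an exploiter.

**The sorter** is a copy of `SAS`. Before step 2, it sets the margin of each open item to
$$b_j=2B+p\gamma\,Q_jW/K,$$
where $Q_j$ is the largest probability with which any of $\sigma_1,\dots,\sigma_t$ displays $j$.

**The exploiter** runs mirror descent on assignments of items to positions. Let $E_t$ be the set of pairs $(i,k)$ such that $i$ belongs to the block that owns $k$. Let $Y_t$ be the set of arrays $y$ supported on $E_t$ with
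$$y(i,k)\ge\kappa\ \text{ on }E_t,\qquad \sum_iy(i,k)=1,\qquad\sum_ky(i,k)\le1 .$$
The exploiter keeps a point $y_t\in Y_t$, starting from $y_1\equiv1/L$. By the Birkhoff–von Neumann theorem, there is a distribution $\nu_t$ over lists with marginals $y_t$.

Let $I_t=1$ if the list of round $t$ is drawn from this exploiter, which has probability $q$, and let $I_t=0$ otherwise. For $k\in U_t$ define
$$\Gamma_{t,k}=\sum_{s\le t}n_{s,k},\qquad h_{t,k}=\frac1{q+\eta\Gamma_{t,k}} .$$
The *level* of a pair $(i,k)$ is $\lfloor\log_2(1/y_t(i,k))\rfloor$. When the exploiter shows $i$ at an open position $k$, it receives a credit $e_{t,k}$. The credit is $4$ if this is one of the first $B$ times it shows this pair at this level, and $0$ otherwise. The gain estimate is
$$\hat g_t(i,k)=\frac1{y_t(i,k)}\left(\frac{I_t\,\mathbf 1\{\mathcal R_t(k)=i\}\,(\tilde{\mathcal C}_{t,k}+e_{t,k})}{q}+h_{t,k}\right)$$
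for $(i,k)\in E_t$ with $k\in U_t$, and $0$ elsewhere. After every round, once the sorter has been updated, the exploiter sets
$$y_{t+1}=\arg\min_{y\in Y_{t+1}}\mathrm{KL}\big(y,\;y_te^{\eta\hat g_t}\big),\qquad \mathrm{KL}(a,b)=\sum\Big(a\ln\frac ab-a+b\Big).$$

The exploiter needs no click model because of (A3): the pair $(k,k)$ earns at least $v_k^*$ whatever the rest of the list is.

### 4.2 Auditing the layers

The ranker runs $O(\log T)$ layers. Slower layers are selected less often and tolerate more corruption, and they audit the faster ones.

For layers $f<s$, let $D_t^{f,s}$ be the set of positions that are *not* settled on the same item in both. For $\ell\in\{f,s\}$, let
$$X^\ell_{f,s}=\frac1{p_\ell}\sum_t\mathbf 1\{\text{layer }\ell\text{ is selected in round }t\}\sum_{k\in D_t^{f,s}}\tilde{\mathcal C}_{t,k},$$
summed over the rounds of the current phase. Put $\varepsilon_s=K\lambda/(p_sW_s)$, and let $c_1$ be a sufficiently large absolute constant.

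> **Algorithm 2: `AuditRank`**
>
> 1. Set $\rho=KL\lambda^3(K\lambda+B)$.
> 2. Begin a phase. If $\rho>KT$, show arbitrary lists until round $T$. Otherwise create fresh layers $\ell=0,\dots,\lceil\log_2T\rceil$ with $W_\ell=2^\ell\rho$. Set $p_\ell=2^{-\ell}/\lambda$ for $\ell\ge1$, and $p_0=1-\sum_{\ell\ge1}p_\ell$.
> 3. In each round, select layer $\ell$ with probability $p_\ell$, show a list drawn from $\mu_t^\ell$, and update all layers.
> 4. Raise a **size alarm** if some layer $\ell$ has $\sum_j\sqrt{\lambda N_j}>\Theta_\ell$.
> 5. Raise an **audit alarm** if $(1+3\varepsilon_s)X^s_{f,s}-X^f_{f,s}>c_1W_s$ for some $f<s$.
> 6. After an alarm, double $\rho$ and return to step 2. Otherwise continue with step 3.

The main work in a round is $O(\log T)$ convex projections in at most $KL$ variables and one Birkhoff decomposition.

**Theorem 2 (Main result).** Let Assumption 1 hold. Against every attacker of Section 2.3, `AuditRank` has
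$$R(T)\;\lesssim\;K\,\mathbb E[C]\;+\;\lambda^3KLB\;+\;\lambda^4K^2L\;+\;K\min\big\{\lambda^4H,\ \lambda^2\sqrt{LT}\big\}.$$
In particular, $R(T)\le O(K\,\mathbb E[C])+\tilde O(KLB+KL/\Delta)$.

**Remark 1 (Targeted attacks fail).** Suppose $\mathcal R^*$ is the only optimal list, as Wang et al. (2023) assume. Then every round with a target $\tilde a\ne1$ on top has regret bounded below by a positive constant. If $\mathbb E[C]=o(T)$ and $B=o(T/\log^3T)$, `AuditRank` places the target first only $o(T)$ times in expectation.

**Remark 2 (Misspecified users).** Suppose the real click probabilities are within $\epsilon$ of a model satisfying Assumption 1. This is a committed attack with $C\le\epsilon T$. It adds only $O(K\epsilon T)$ to the bound, and $\epsilon$ need not be known.

**Remark 3 (Why the audit ignores some positions).** A comparison of total clicks has noise of order $\sqrt T$, which would rule out polylogarithmic regret. If a correct layer has settled a position and another layer agrees, then by (A3) neither loses clicks there. By (A1), the correct layer cannot exceed the optimal click rate on the remaining positions. The audit can therefore use these positions alone, and its noise stops growing as sorting finishes.

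## 5 Lower bounds

Both attack terms are necessary, even in the position-based model.

**Theorem 3.** Let $L\ge2K$, and fix any ranker.

**(a)** For every integer $C\le T$, there are a position-based model and a committed attack of cost at most $C$ with $R(T)\ge KC/4$.

**(b)** Let $B\ge1$, $1\le m\le K$ and $T\ge20\,mLB\,(1000m)^{2m-2}$. There are a position-based model and a reactive attack that deletes at most $B$ clicks with $R(T)\ge mLB/64$.

**(c)** There are a position-based model and a number $u>0$, depending only on $K$ and $L$, with the following property. Let $R_0$ be the ranker's attack-free regret in this model, and suppose $B:=1+\lfloor32R_0/L\rfloor\le uT$. Then in another position-based model, a reactive attack that deletes at most $B$ clicks forces $R(T)\ge uT/8$.

Parts (a) and (b) hold even if the ranker knows the budget. Part (a) matches Theorem 2 up to an absolute constant. Part (b) with $m=K$ matches the $KLB$ term of Theorem 1 up to an absolute constant. The factor $K$ appears because the attacker need only attack one rank, while the ranker must rule out an attack at every rank separately. Part (c) shows that a polylogarithmic-regret ranker cannot adapt to an unknown reactive budget.

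## 6 Related Work

**Online learning to rank.** Splitting shuffled blocks is the idea of BatchRank (Zoghi et al., 2017). The symmetry argument and the comparison with the best item of a block, used in Lemma 2, come from TopRank (Lattimore et al., 2018). TopRank's gap-dependent bound has order between $H\log T$ and $KH\log T$, and its gap-free bound is $\tilde O(\sqrt{K^3LT})$. UniRank (Gauthier et al., 2022) has leading term $O(L\log T/\Delta)$ for its own notion of gap. None of these analyses allows corruption. Chen et al. (2022) handle stochastic and adversarial rewards in the position-based model.

**Attacks and defenses in ranking.** Further attacks are due to Zuo et al. (2023) and Chattopadhyay et al. (2025). Golrezaei et al. (2021) and Xie et al. (2025) give defenses for cascade-type users, in which the unknown corruption multiplies inverse gaps. For the cascade model, Ghaffari et al. (2025) report the bounds $O(LC+L\log T/\Delta)$ and $O(KC+K^2L\log^2T/\Delta)$, with gaps measured between the best $K$ items and the rest. These model-specific bounds can have a smaller attack-free term than ours. To our knowledge, no earlier work gives a corruption guarantee under Assumption 1 alone.

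**Corruption-robust bandits.** Subsampled layers are due to Lykouris et al. (2018), and additive dependence on corruption to Gupta et al. (2019). Our restart scheme follows Wei et al. (2022), who compare the total rewards of layers. Their gap-dependent result uses the reward gap between the two best policies. For lists, this gap is zero in the cascade model when $K\ge2$, and in general it depends on examination probabilities. The restricted audit avoids it.

Mirror descent over assignments appears in Helmbold and Warmuth (2009) and Kale et al. (2010). The bias $h_{t,k}$ adapts Exp3.P (Auer et al., 2002), and the credits are in the spirit of the biased estimator of Yang et al. (2020). Theorem 3(a) uses a standard argument, and Theorem 3(c) is a ranking version of known impossibility results (Liu and Shroff, 2019; Yang et al., 2020).

## 7 Conclusion

General stochastic click models admit a ranker that resists both click poisoning and list poisoning. The optimal price is $\Theta(K)$ per committed round and, over long horizons, $\Theta(KL)$ per reactive round.

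Two gaps remain. The attack-free term of Theorem 2 has a factor $K$ and several logarithms that we do not know to be necessary. Also, the full $KLB$ lower bound needs a horizon exponential in $K\log K$, so the reactive price may be smaller over short horizons.

## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| $V(D)$ | $\sum_{k\in D}v_k^*$, for a set $D$ of positions |
| $\mathrm{reg}(\mu,D)$ | $V(D)-\mathbb E_{\mathcal R\sim\mu}\sum_{k\in D}v(\mathcal R,k)$ |
| $\mathcal C_t,\ \tilde{\mathcal C}_t$ | Raw and observed clicks |
| $U_t,\ n_{t,k}$ | Open positions; size of the block that owns $k$ |
| $g$ | Probability that a given sorter's shuffle is played in a round |
| $m_{t,j}$ | Probability of an honest click on item $j$ under $\sigma_t$ |
| $M_j$ | $g\sum_t m_{t,j}$, over the rounds so far in which $j$ is open |
| $\Psi$ | $\sum_t\sum_{k\in U_t}n_{t,k}v_k^*$ |

Conditional means in round $t$ are taken given the past and step 1 of that round.

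## Appendix B. Proof of Theorem 1

We need a standard concentration bound and a deterministic analysis of `SAS`. Both are used again in Appendix C.

**Lemma 1.** Let $\xi_t\in[0,a]$ be adapted, with conditional means $\bar\xi_t$, and let $\omega\in(0,1]$. With probability at least $1-2e^{-\lambda/2}$, all partial sums satisfy
$$\sum\xi_t\le(1+\omega)\sum\bar\xi_t+\frac{a\lambda}\omega,\qquad\sum\bar\xi_t\le(1+\omega)\sum\xi_t+\frac{a\lambda}\omega .$$

*Proof.* Take $a=1$. Conditionally,
$$\mathbb Ee^{\omega\xi_t}\le e^{(\omega+\omega^2)\bar\xi_t},\qquad \mathbb Ee^{-\omega\xi_t}\le e^{-(\omega-\omega^2/2)\bar\xi_t}.$$
Apply Ville's inequality at level $e^{\lambda/2}$ to the two resulting supermartingales, and use $(1-\omega/2)^{-1}\le1+\omega\le2$. ∎

Call a sorter *accurate* if $|N_j-M_j|\le w_j$ for every item after every round. Let $N_j^\circ$ be the counter formed from raw clicks, and let $\tilde M_j$ be the sum of the conditional means of its increments. Apply Lemma 1 with $\omega=\sqrt{\lambda/(n+\lambda)}$ for each $n=0,\dots,T$. On the resulting event, the choice $n=N_j^\circ$ gives
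$$|N_j^\circ-\tilde M_j|\le\omega N_j^\circ+\lambda/\omega\le2\sqrt{\lambda(N_j^\circ+\lambda)}.$$
The right side is $1$-Lipschitz in $N_j^\circ$, and $|N_j-N_j^\circ|\le B$. Hence
$$|N_j-\tilde M_j|\le2\sqrt{\lambda(N_j+\lambda)}+2B.\tag{2}$$

**Lemma 2.** Suppose the margins are nondecreasing in time and equal for items that share a block. Suppose the sorter is accurate through round $\tau$. With all quantities evaluated after round $\tau$, put
$$s_j=\sqrt{\lambda N_j}+K\lambda+b_j,\qquad S=\sum_js_j.$$
Then:

**(a)** After every update, the block that owns position $k$ contains item $k$.

**(b)** $g\sum_{t\le\tau}\mathrm{reg}(\sigma_t,U_t)\lesssim KS$.

**(c)** $g\Psi\lesssim S^2/\lambda$.

**(d)** $\sum_j\sqrt{\lambda N_j}\lesssim\min\{\lambda H,\sqrt{\lambda gKL\tau}\}+\lambda L+\sum_jb_j$.

*Proof.* Accuracy implies
$$N_j\lesssim M_j+\lambda+b_j,\qquad M_j\lesssim N_j+\lambda+b_j,\qquad w_j\lesssim\sqrt{\lambda M_j}+\lambda+b_j.\tag{3}$$

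**Step 1: correctness.** Let $i\le K$ and $j>i$ share a block. The shuffle is invariant under exchanging them, so (A2) gives $m_{t,j}\le(\alpha_j/\alpha_i)m_{t,i}$. Blocks are never merged, so the two items have shared a block in every earlier round. Therefore
$$M_j\le(\alpha_j/\alpha_i)M_i\le M_i.\tag{4}$$
By accuracy, $j$ cannot beat $i$.

We prove (a) by induction over the rule applications. Consider a block that owns $m$ positions. The items whose labels are these positions are its $m$ smallest. Each is beaten by at most $m-1$ items, so it is not discarded. In a split, $X$ must consist of the $|X|$ smallest labels, since otherwise some $j\in X$ would beat some $i<j$ with $i\le K$. This proves (a).

It follows that the best item of a block is the label of its first position. From any item $j$, the path $j,j^-,(j^-)^-,\dots$ reaches this best item without leaving the block. The full path from $j$ to item $1$ has at most $K$ edges.

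**Step 2: neighbours in a block are close.** Suppose $j$ and $j^-$ share a block in round $t$. We claim that after round $t$,
$$M_{j^-}-M_j\lesssim\sqrt{\lambda M_j}+\lambda+b_j.\tag{5}$$
Consider the state just before round $t$, when no rule applies.

- If $j>K$, then $j$ cannot be discarded. So some $i\le K$ in the block does not beat $l:=j$.
- If $j\le K$, then the items of the block with labels less than $j$ cannot be split off. So some $i<j$ in the block does not beat some $l\ge j$ in the block.

In both cases, (4) gives $M_i\ge M_{j^-}\ge M_j\ge M_l$. By accuracy and (3),
$$M_i-M_l\le2w_i+2w_l\lesssim\sqrt{\lambda M_i}+\lambda+b_j .$$
Solving for $M_i$ gives $M_i\lesssim M_l+\lambda+b_j\le M_j+\lambda+b_j$. Substituting this back proves (5) before round $t$. The round increases each $M$ by at most $1$, so (5) also holds after it.

**Step 3: distance to the best item.** Fix a round in which $j$ is open. Let $x_0=M_j\le x_1\le\dots\le x_r$ be the values of $M$ after that round, along the path from $j$ to the best item of its block. Here $r\le K$. Summing (5) along the path gives
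$$x_r-x_0\lesssim K\big(\sqrt{\lambda x_r}+\lambda+b_j\big),$$
so $x_r\lesssim x_0+K^2\lambda+Kb_j$. Insert this in (5), and use (3) and $\sqrt{K\lambda b_j}\le K\lambda+b_j$. We obtain
$$x_{a+1}-x_a\lesssim s_j\qquad(0\le a<r).\tag{6}$$

Let $o(t,j)$ be the best item in the block of $j$ in round $t$. Put $\bar M_j=g\sum_t m_{t,o(t,j)}$, summed over the rounds $t\le\tau$ in which $j$ is open.

Expand $m_{t,o(t,j)}-m_{t,j}$ along the path from $j$. An edge $(l,l^-)$ of the full path contributes exactly while $l^-$ shares a block with $j$. These rounds form an initial interval, during which $l$ and $l^-$ are both open. The total contribution of the edge is therefore the value of $M_{l^-}-M_l$ at the end of that interval, which is $O(s_j)$ by (6). Hence
$$\bar M_j-M_j\lesssim Ks_j,\qquad \lambda\bar M_j\lesssim\lambda M_j+K\lambda s_j\lesssim s_j^2.\tag{7}$$

**Step 4: parts (b) and (c).** Let $P$ be an open block of size $n$, with positions $D$ and best item $o$. Under $\sigma_t$, item $o$ occupies each $k\in D$ with probability $1/n$, and $o\le k$. By (1), $V(D)\le n\,m_{t,o}$. Thus
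$$\mathrm{reg}(\sigma_t,D)\le\sum_{j\in P}(m_{t,o}-m_{t,j}).$$
Summing over blocks and rounds and using (7) proves (b).

Also $nV(D)\le\sum_{i,j\in P}m_{t,o}$. Summing again gives
$$g\Psi\le\sum_{i,j}\min\{\bar M_i,\bar M_j\}\le\Big(\sum_j\sqrt{\bar M_j}\Big)^2\lesssim S^2/\lambda .$$

**Step 5: part (d).** Consider the last round $t\le\tau$ in which $j$ is open. Its block contains an edge $(l,l^-)$ that has $j$ as an endpoint. After that round, (4) and (5) give
$$\delta_lM_{l^-}\lesssim\sqrt{\lambda M_{l^-}}+\lambda+b_j .$$
If $H<\infty$, it follows that $M_j\le M_{l^-}\lesssim\lambda/\delta_l^2+b_j/\delta_l$. Hence $\sqrt{\lambda M_j}\lesssim\lambda/\delta_l+b_j$. Each edge is used by at most two items, so
$$\sum_j\sqrt{\lambda M_j}\lesssim\lambda H+\sum_jb_j.$$
In all cases $\sum_jM_j\le gK\tau$, so Cauchy–Schwarz gives $\sum_j\sqrt{\lambda M_j}\le\sqrt{\lambda gKL\tau}$. Now apply (3). ∎

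*Proof of Theorem 1.* Here $g=1$ and $\tilde M_j=M_j$. By (2) and a union bound, the sorter is accurate with probability at least $1-1/(KT)$. On this event, Lemma 2(a) and (A3) show that settled positions have nonpositive regret. By parts (b) and (d),
$$\sum_t\mathrm{reg}(\sigma_t,[K])\lesssim KS\lesssim K(\lambda H+\lambda KL+LB).$$
The failure event contributes at most $1$ to $R(T)$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Setup and the good event

Fix a phase with scale $\rho\le KT$. Number its rounds $1,\dots,\tau$, including the round of the alarm if there is one. Let $C_{\rm ph}$ be the committed cost of the phase. Call a layer *safe* if $KC_{\rm ph}\le W_\ell$. The slowest layer is always safe.

Every layer has $\rho/\lambda\le pW\le\rho$. This implies
$$pW\ge KL\lambda^2(K\lambda+B),\qquad \Theta\ge L(K\lambda+B),\qquad \frac1T\le\kappa\le\frac1{2L},\qquad \varepsilon_s\le1.\tag{8}$$
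In particular, $Y_t$ is never empty, because it contains the marginals of $\sigma_t$.

We need one more concentration inequality. Fix a layer and a position $k$ with $v_k^*>0$. Let $a_t=1-\kappa n_{t,k}\in[\frac12,1]$ if $k\in U_t$ and $(k,k)\in E_t$. Omit all other rounds from the sums below. Put
$$\xi_t=\frac{a_tI_t\mathbf 1\{\mathcal R_t(k)=k\}\,\mathcal C_{t,k}}{q\,y_t(k,k)} .$$
By (A3), $\xi_t$ is nonzero with conditional probability at least $q\,y_t(k,k)(v_k^*-c_t)_+$. Since $1-e^{-x}\ge x-x^2/2$ for $x\ge0$, every $\omega>0$ satisfies, conditionally,
$$\mathbb Ee^{-\omega\xi_t}\le\exp\Big(-\omega a_t(v_k^*-c_t)+\frac{\omega^2a_tv_k^*}{q\,y_t(k,k)}\Big).$$
By Ville's inequality, with probability at least $1-e^{-\lambda}$ all partial sums satisfy
$$\sum_ta_t(v_k^*-c_t)\le\sum_t\xi_t+\frac{\omega v_k^*}{q}\sum_t\frac{a_t}{y_t(k,k)}+\frac\lambda\omega.\tag{9}$$

The *good event* is that the following hold in every phase.

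1. Inequality (2), for every layer and item.
2. Inequality (9), for every layer and position, with $\omega=q/\big(v_k^*(q+\eta\Gamma)\big)$ for each $\Gamma\in[LT]$.
3. Lemma 1 for $I_t\sum_{k\in U_t}\mathcal C_{t,k}/q$ in every layer, with $a=K/q$ and $\omega=\eta/q$.
4. Lemma 1 for the raw-click versions of $X^f_{f,s}$ and $X^s_{f,s}$, for all $f<s$, with $a=K/p_s$ and $\omega=\varepsilon_s$.

There are at most $T$ phases, and each begins at a stopping time at which its parameters are known. The list therefore contains $(LT)^{O(1)}$ events, each failing with probability at most $2e^{-\lambda/2}$. For large $c_0$, the good event has probability at least $1-1/(KT)$. We work on this event from now on.

### C.2 A safe layer has small regret

**Lemma 3.** In a safe layer, the sorter is accurate throughout the phase, and
$$\sum_jb_j\le2LB+\frac{2+\ln L}{\lambda}\,\Theta,\qquad S\lesssim\Theta,\qquad\Psi\lesssim\frac{pW^2}{K\lambda^2}.$$

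*Proof.* Here $g=p\gamma$. In round $t$, the committed attack changes the click probability of $j$ under $\sigma_t$ by at most $c_t$ times its display probability. So $|\tilde M_j-M_j|\le p\gamma Q_jC_{\rm ph}$ at all times, and (2) gives accuracy. Items that share a block have the same history of display probabilities, so Lemma 2 applies.

Next we bound $\sum_jQ_j$. An item that ever lies outside the last block keeps a place among the first $K$ positions. There are thus at most $K$ such items. While $r$ items remain undiscarded, an item of the last block is displayed with probability at most $K/r$. Ordering the items by the time they are discarded gives
$$\sum_jQ_j\le K+\sum_{r=1}^L\frac Kr\le K(2+\ln L).$$
Since $p\gamma W=\Theta/\lambda$, the bound on the margins follows.

No alarm occurs before round $\tau$, and one round increases $\sum_j\sqrt{\lambda N_j}$ by at most $K\sqrt\lambda$. With (8), this gives $S\lesssim\Theta$. Finally, Lemma 2(c) gives $\Psi\lesssim\Theta^2/(\lambda p\gamma)=pW^2/(K\lambda^2)$. ∎

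**Lemma 4.** In a safe layer, $\sum_{t\le\tau}\mathrm{reg}(\mu_t,D_t)\lesssim W$ for any sets of positions $D_t\supseteq U_t$.

*Proof.* By Lemma 2(a), a settled position $k$ always shows item $k$. By (A3), we may therefore take $D_t=U_t$.

By Lemmas 2(b) and 3, the shuffle contributes
$$\gamma\sum_t\mathrm{reg}(\sigma_t,U_t)\lesssim K\Theta/p\le W.$$
It remains to treat the exploiter. We will repeatedly use the following consequence of Lemma 3:
$$\frac{\lambda\eta}{q}\,\Psi\lesssim W.\tag{10}$$

**Step 1: mirror descent.** Define the comparator
$$z_t(i,k)=\kappa\,\mathbf 1\{(i,k)\in E_t\}+(1-\kappa n_{t,k})\,\mathbf 1\{i=k\}.$$
It is supported on $E_t$ by Lemma 2(a), and its columns sum to $1$. Its rows sum to at most $1$, because a block owns no more positions than it has items. So $z_t\in Y_t$.

Put $\Phi(z,y)=\sum z\ln(1/y)$. All points of the sets $Y_t$ have total mass $K$. The Pythagorean inequality for the KL projection gives $\mathrm{KL}(z_{t+1},y_{t+1})\le\mathrm{KL}(z_{t+1},y_te^{\eta\hat g_t})$, that is,
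$$\Phi(z_{t+1},y_{t+1})\le\Phi(z_{t+1},y_t)-\eta\langle z_{t+1},\hat g_t\rangle+\sum y_t\big(e^{\eta\hat g_t}-1\big).$$
Entrywise, $y_t\hat g_t\le6/q$, and hence $\eta\hat g_t\le1$. Using $e^x\le1+x+x^2$ on $[0,1]$, the last sum is at most $\eta\langle y_t,\hat g_t\rangle+\eta\kappa\sum\hat g_t$.

Let $r_t=|E_t\setminus E_{t+1}|$, so that $\sum_tr_t\le KL$. Passing from $z_t$ to $z_{t+1}$ moves total mass $\kappa r_t$. Since $y_t\ge1/T$ on $E_t$, replacing $z_{t+1}$ by $z_t$ on the right side costs at most $\kappa r_t(1+\ln T)$. Moreover,
$$\langle z_t,\hat g_t\rangle-\kappa\sum\hat g_t=\sum_{k\in U_t}(1-\kappa n_{t,k})\,\hat g_t(k,k).$$
Now sum over $t$, using $\Phi\ge0$, $\Phi(z_1,y_1)=K\ln L$ and $K\lambda/\eta=W$. This gives
$$G:=\sum_t\sum_{k\in U_t}(1-\kappa n_{t,k})\,\hat g_t(k,k)\le\sum_t\langle y_t,\hat g_t\rangle+W.\tag{11}$$

**Step 2: a lower bound on $G$.** Positions with $v_k^*=0$ contribute nonnegative terms to $G$, so fix $k$ with $v_k^*>0$.

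First, the credits cancel the reactive attack. Suppose the exploiter shows the pair $(k,k)$ at level $d$ exactly $n$ times while $k$ is open. In these rounds, the weight $a_t/y_t(k,k)$ lies in $[2^{d-1},2^{d+1}]$. The attacker removes weighted clicks worth at most $\min\{n,B\}\,2^{d+1}$. The credits add at least $4\min\{n,B\}\,2^{d-1}$, which is the same amount.

Let $\Gamma_k$ and $h_k$ be the last values of $\Gamma_{t,k}$ and $h_{t,k}$ in the phase. Since $h_{t,k}$ is nonincreasing,
$$\sum_ta_t\hat g_t(k,k)\ge\sum_t\xi_t+h_k\sum_t\frac{a_t}{y_t(k,k)} .$$
Apply (9) with $\omega=qh_k/v_k^*$. The right side is then at least
$$\sum_{t:\,k\in U_t}v_k^*\;-\;C_{\rm ph}-\kappa v_k^*\Gamma_k-\lambda v_k^*\Big(1+\frac{\eta\Gamma_k}{q}\Big).$$
Sum over $k$ and note that $\sum_kv_k^*\Gamma_k=\Psi$. By safety, (8) and (10),
$$G\ge\sum_tV(U_t)-O(W).\tag{12}$$

**Step 3: an upper bound on the right side of (11).** By definition,
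$$\langle y_t,\hat g_t\rangle=\frac{I_t}q\sum_{k\in U_t}(\tilde{\mathcal C}_{t,k}+e_{t,k})+\sum_{k\in U_t}n_{t,k}h_{t,k}.$$
For each $k$,
$$\sum_tn_{t,k}h_{t,k}\le\frac1\eta\sum_t\frac{n_{t,k}}{\Gamma_{t,k}}\le\frac{1+\ln T}\eta.$$
These terms total at most $W$. Each pair has at most $1+\log_2T$ levels, so credits and overwritten clicks add $O(KLB\lambda/q)=O(W)$ by (8).

Let $Z=\sum_t\mathbb E_{\mathcal R\sim\nu_t}\sum_{k\in U_t}\tilde v_t(\mathcal R,k)$. Item 3 of the good event bounds the raw clicks, and we obtain
$$\sum_t\langle y_t,\hat g_t\rangle\le(1+\eta/q)Z+O(W).$$
Combine this with (11) and (12). Since $\sum_tV(U_t)\le\Psi$, inequality (10) yields
$$Z\ge\sum_tV(U_t)-\frac\eta q\Psi-O(W)\ge\sum_tV(U_t)-O(W).$$
Replacing $\tilde v_t$ by $v$ changes $Z$ by at most $KC_{\rm ph}\le W$. Hence $\sum_t\mathrm{reg}(\nu_t,U_t)\lesssim W$. ∎

### C.3 The audit

**Lemma 5.**

**(a)** If layer $0$ is safe, the phase has no audit alarm.

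**(b)** If layer $s$ is safe and $f<s$, then $\sum_{t\le\tau}\mathrm{reg}(\mu_t^f,[K])\lesssim W_s$.

*Proof.* Fix $f<s$. Write $W=W_s$, $\varepsilon=\varepsilon_s$ and $D_t=D_t^{f,s}$, and let $X^\ell$ be the value of $X^\ell_{f,s}$ after round $\tau$. Put
$$F=\sum_tV(D_t),\qquad Z^\ell=\sum_t\mathbb E_{\mathcal R\sim\mu_t^\ell}\sum_{k\in D_t}\tilde v_t(\mathcal R,k).$$
Reactive attacks change $X^\ell$ by at most $KB/p_s\le W$. Item 4 of the good event therefore gives
$$X^\ell\le(1+\varepsilon)Z^\ell+2W,\qquad Z^\ell\le(1+\varepsilon)X^\ell+3W\qquad(\ell=f,s).\tag{13}$$
The set $D_t$ contains the open positions of both layers. By Lemma 4,
$$Z^\ell\ge F-O(W)\qquad\text{whenever layer }\ell\in\{f,s\}\text{ is safe}.\tag{14}$$

**(a)** All layers are safe. Outside $D_t$, layer $s$ shows item $k$ at position $k$. By (A3) and (A1), its expected honest clicks on $D_t$ are at most $V(D_t)$. Thus $Z^s\le F+W$. With (13) and (14),
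$$(1+3\varepsilon)X^s-X^f\le8\varepsilon F+O(W).$$
Both layers settle positions correctly, so $D_t=U_t^f\cup U_t^s$ and $F\le\Psi^f+\Psi^s$. For $\ell\in\{f,s\}$, Lemma 3 gives
$$\varepsilon\Psi^\ell\lesssim\frac{p_\ell W_\ell}{\lambda\,p_sW_s}\,W_\ell\le W .$$
The audit statistic is therefore $O(W)$, with a constant that does not depend on $c_1$. Choose $c_1$ larger than this constant.

**(b)** No alarm occurs before round $\tau$, and one round increases the statistic by at most $4K/p_s\le W$. Hence $X^f\ge(1+\varepsilon)^2X^s-O(W)$. By (13),
$$(1+\varepsilon)Z^f\ge X^f-2W\ge(1+\varepsilon)Z^s-O(W).$$
Applying (14) to layer $s$ gives $Z^f\ge F-O(W)$. Since $KC_{\rm ph}\le W$, we obtain $\sum_t\mathrm{reg}(\mu_t^f,D_t)\lesssim W$.

Outside $D_t$, layer $f$ shows the same item as the safe layer $s$, namely item $k$ at position $k$. By (A3), these positions add no regret. ∎

### C.4 Proof of Theorem 2

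**Regret of one phase.** Let $s$ be the smallest index of a safe layer. Then $W_s\le\max\{\rho,2KC_{\rm ph}\}$. Apply Lemma 5(b) to the layers $\ell<s$ and Lemma 4 to the others. The conditional expected regrets of the rounds of the phase sum to
$$\sum_\ell p_\ell\sum_t\mathrm{reg}(\mu_t^\ell,[K])\lesssim W_s+\sum_\ell p_\ell W_\ell\lesssim KC_{\rm ph}+\rho.\tag{15}$$
The last step uses $\sum_\ell p_\ell W_\ell\le\rho(1+\lceil\log_2T\rceil/\lambda)\le2\rho$. A phase with $\rho>KT$ has regret less than $\rho$, so it obeys the same bound.

**When the scale doubles.** Suppose the phase ends with an alarm. If layer $0$ is not safe, then $\rho<KC$. Otherwise all layers are safe, and by Lemma 5(a) the alarm is a size alarm. For the layer that raised it, Lemmas 2(d) and 3 give an absolute constant $c$ with
$$\Theta\le c\Big(\min\Big\{\lambda H,\frac{\sqrt{LT}}{\lambda}\Big\}+\lambda L+LB+\frac{2+\ln L}{\lambda}\,\Theta\Big).$$
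Choose $c_0$ so that $c(2+\ln L)/\lambda\le1/2$. Since $\Theta\ge\rho/(K\lambda^3)$, we get $\rho\lesssim\rho^*$, where
$$\rho^*=K\min\{\lambda^4H,\ \lambda^2\sqrt{LT}\}+\lambda^4K^2L+\lambda^3KLB .$$

**Summing over phases.** The initial scale is at most $\rho^*$, so every scale used is $O(\rho^*+KC)$. The scales double, so their sum is also $O(\rho^*+KC)$. The costs $C_{\rm ph}$ sum to $C$. By (15), the conditional expected regrets total $O(\rho^*+KC)$ on the good event. The complement of the good event contributes at most $1$ to $R(T)$. Taking expectations proves the theorem. ∎

## Appendix D. Proof of Theorem 3

In this appendix, clicks are independent across positions.

For parts (b) and (c), fix $\epsilon\le1/8$. The *null model* has
$$\chi_k=\epsilon^{k-1},\qquad\alpha_k=\tfrac12\epsilon^{k-1}\quad(k\le K),\qquad\alpha_j=0\quad(j>K).$$
Put $u_k=\chi_k\alpha_k$ and $\chi_{K+1}=0$. For any attractiveness values, summation by parts shows that the regret of a list $\mathcal R$ equals
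$$\sum_{l\le K}(\chi_l-\chi_{l+1})\,d_l(\mathcal R).\tag{16}$$
Here $d_l(\mathcal R)\ge0$ is the sum of the $l$ largest attractiveness values minus the total attractiveness of the first $l$ items of $\mathcal R$. Note that $\chi_l-\chi_{l+1}\ge\chi_l/2$.

Run the ranker in the null model without attack. Let $R_0$ be its regret. Let $n_l(\tau)$ be the expected number of rounds $t\le\tau$ with $\mathcal R_t(l)>K$. In such a round $d_l\ge\alpha_l$, so (16) gives
$$\sum_lu_ln_l(T)\le2R_0.\tag{17}$$
For $j>K$, define the exposure
$$A_{j,k}(\tau)=\alpha_k\sum_{t\le\tau}\sum_l\chi_l\mathbf 1\{\mathcal R_t(l)=j\}.$$
Then
$$\sum_{j>K}\mathbb EA_{j,k}(\tau)=\alpha_k\sum_l\chi_ln_l(\tau).\tag{18}$$

**Lemma 6.** Let $j>K\ge k$ and $\tau\le T$. Suppose $\mathbb EA_{j,k}(\tau)\le B/8$ and $1\le B\le u_k\tau$. Change the null model by giving item $j$ attractiveness $2\alpha_k$, and let the attacker delete the first $B$ clicks on $j$. Then $R(T)\ge u_k\tau/8$.

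*Proof.* Along the null run, whenever $j$ is shown at position $l$, draw a hidden click with probability $2\alpha_k\chi_l$. The attacked run can be coupled to coincide with the null run as long as there have been at most $B$ hidden clicks.

The expected number of hidden clicks by round $\tau$ is at most $B/4$. Apply Markov's inequality twice. With probability at least $1/2$, there are at most $B$ hidden clicks and $A_{j,k}(\tau)\le B/2$.

On this event, $j$ occupies one of the first $k$ positions in at most $B/(2u_k)\le\tau/2$ of the first $\tau$ rounds. In the changed model, $j$ has rank $k$. Each of the other rounds has $d_k\ge\alpha_k$, and hence regret at least $u_k/2$ by (16). ∎

*Proof of Theorem 3.*

**(a)** Take $\chi_k=1$ for all $k\le K$. Give a uniformly random set of $K$ items fixed distinct attractiveness values in $[1/2,1]$, in random order, and give the other items value $0$. The attacker erases all clicks in the first $C$ rounds, at cost at most $C$. The lists of these rounds are then independent of the random assignment. Each has expected regret at least $(1-K/L)K/2\ge K/4$. Some assignment therefore gives $R(T)\ge KC/4$.

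**(b)** Let $\epsilon=1/(1000m)$ and $\beta=mLB$. For $k\le m$ put $\tau_k=\lceil9\beta/u_k\rceil$. Then $\tau_k\le10\beta/u_k\le T$.

We may assume that the regret is at most $\beta$ in the null model and in every attacked model of Lemma 6, since otherwise we are done. As $u_k\tau_k/8>\beta$, Lemma 6 forces $\mathbb EA_{j,k}(\tau_k)>B/8$ for all $j>K$ and $k\le m$. By (18) and $L-K\ge L/2$,
$$\alpha_k\sum_l\chi_ln_l(\tau_k)\ge LB/16 .$$
The terms with $l\ne k$ are small.

- For $l<k$, we have $\alpha_k\chi_l\le\epsilon u_l$. By (17), these terms total at most $2\epsilon\beta$.
- For $l>k$, we use $n_l(\tau_k)\le\tau_k$. These terms total at most $2\epsilon u_k\tau_k\le20\epsilon\beta$.

Therefore $u_kn_k(T)\ge LB/16-22\epsilon\beta\ge LB/32$ for each $k\le m$. Summing over $k$ and using (17) gives $R_0\ge mLB/64$.

**(c)** Take $\epsilon=1/8$ and $u=u_K$. Since $\alpha_K\chi_l\le u_l$, equations (17) and (18) give an item $j>K$ with
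$$\mathbb EA_{j,K}(T)\le\frac{2R_0}{L-K}\le\frac{4R_0}{L}\le\frac B8 .$$
Apply Lemma 6 with $k=K$ and $\tau=T$. ∎
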